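# Efficiency gain from overlapping windows in profile quantile regression of the varying coefficient partially nonlinear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The profile quantile estimator of the varying coefficient partially nonlinear model minimizes a check loss averaged over overlapping kernel windows. We ask what the overlap does to its efficiency. The bandwidth is $h=m/n$ with $m$ fixed, the covariates are bounded and the error density is smooth. We assume either conditionally symmetric errors at the median, or an exogeneity condition on the parametric part at an arbitrary quantile. The estimator is then root-$n$ normal for every $m>0$, even if the error density vanishes at the quantile. If the density is bounded away from zero there, the asymptotic covariance is the usual sandwich matrix *minus* an explicit positive definite term of order $m^{-1/2}$, up to a smaller remainder. When the parametric covariates, the other covariates and the error are independent, the leading relative gain is free of the error law, and for all large $m$ the estimator beats the oracle quantile regression that knows the nonparametric component up to a constant. In that case, for each $m$, its efficiency relative to least squares is also bounded below over error laws. Without symmetry or exogeneity the estimator can be inconsistent at this bandwidth.

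**AMS 2000 subject classifications:** Primary 62G20; secondary 62G08, 62F35.

**Keywords and phrases:** Average check loss, Oracle estimator, Regression rank scores, Small bandwidth asymptotics, Varying coefficient partially nonlinear model.

## 1. INTRODUCTION

The varying coefficient partially nonlinear model of Li and Mei [14] joins a parametric regression function to coefficients that change with an index. Its quantile version is

$$Y=g(X,\beta_0)+Z^T\alpha(U)+\varepsilon,\qquad P(\varepsilon\le0\mid X,Z,U)=\tau. \tag{1}$$

Here $g$ is known, $\beta_0\in R^p$ and $\alpha:[0,1]\to R^q$ are unknown, and the first component of $Z$ is 1. Yang et al. [19] estimate $\beta_0$ by an average check loss, in the spirit of Xia and Härdle [18]. A local linear quantile fit is made in a window around every $U_j$, and the $n$ losses are added. For bandwidths between $n^{-1/4}$ and $n^{-1/6}$ they report a normal limit with the usual sandwich covariance.

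In this criterion each observation is compared with many fitted values, one for every window that contains it. The sandwich formula carries no trace of this. Does the overlap affect the precision of the estimator, and in which direction? To make the effect visible in the limit law, we keep the expected number of observations per window bounded.

Earlier work suggests that short windows can only hurt. For least squares in partially linear models they inflate the variance [20, 4]. The closest quantile results concern disjoint groups of size $T$, each with its own intercept. Arellano et al. [1] and Chiang and Wu [6] find a bias of order $1/T$, and show that the score is exactly centered when errors and regressors are independent. Arellano et al. also obtain normality for fixed $T$, and a score variance whose relative correction is $O(1/T)$.

A separate literature reduces variance by smoothing on purpose. Kaplan and Sun [10] and Fernandes et al. [7] smooth the quantile score with a vanishing bandwidth, which gives a second order gain and leaves the limit law unchanged. Bühlmann and Yu [3] explain bagging as a smoothing of indicators.

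We show that overlapping windows perform such a smoothing automatically, using the estimation noise of the nuisance function. With $h=m/n$, the smoothing gains a term of order $m^{-1/2}$, while the whole cost of estimating $\alpha$ in short windows is of smaller order. Consequently, under symmetry or exogeneity and for a smooth error density that is positive at the quantile, the *first order* covariance lies strictly below the sandwich matrix for all large $m$. We compute the gain exactly. We are not aware of an earlier result of this kind for an unsmoothed check loss.

The order statistic identities of [1, 6] are not available for weighted multivariate fits in overlapping windows. We use instead a Poisson description of the design and a coupling bound for the Bahadur remainder.

Section 2 defines the estimator and states the main results. Section 3 treats variable selection, and Section 4 compares the estimator with the oracle and with least squares. Section 5 concludes. The Appendix contains the regularity conditions and the proofs.

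## 2. PROFILE QUANTILE REGRESSION WITH SHORT WINDOWS

### 2.1 Estimation methodology

Let $(Y_i,X_i,Z_i,U_i)$, $i\le n$, be i.i.d. from (1). Put $\psi_\tau(e)=\tau-I(e<0)$ and $\rho_\tau(e)=e\psi_\tau(e)$. For a kernel $K$ on $[-1,1]$, define

$$t_{ij}=\frac{U_i-U_j}{h},\qquad w_{ij}=\frac{K(t_{ij})}{\sum_lK(t_{lj})},\qquad A_{ij}=(Z_i^T,\ t_{ij}Z_i^T)^T .$$

The loss of window $j$ at a response vector $y$ is

$$L_j(y)=\min_{\theta\in R^{2q}}\sum_iw_{ij}\rho_\tau(y_i-A_{ij}^T\theta).$$

We study any measurable minimizer $\hat\beta$, over a compact set $\mathcal B$, of

$$M_n(\beta)=\sum_{j=1}^nL_j\big(\{Y_i-g(X_i,\beta)\}_{i\le n}\big). \tag{2}$$

This is the criterion that the algorithm of [19] decreases block by block. Our results concern its minimizer and not the convergence of that algorithm.

Linear programming duality gives

$$L_j(y)=\max\Big\{\sum_iw_{ij}a_iy_i:\ a_i\in[\tau-1,\tau],\ \sum_iw_{ij}a_iA_{ij}=0\Big\}. \tag{3}$$

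So $L_j$ is convex, is 1-Lipschitz in the maximum norm, and is unchanged when $A_{ij}^T\theta$ is added to each $y_i$. At $y=(\varepsilon_i)$ it is almost surely differentiable, and the maximizing $a_i$ in the window are unique. We denote them by $\hat\psi_{ij}$. They are weighted regression rank scores [8], and equal $\psi_\tau$ of the residual whenever the residual is nonzero. With $g_i'=\partial g(X_i,\beta_0)/\partial\beta$, the score of window $j$ is

$$s_j=\sum_iw_{ij}g_i'\hat\psi_{ij}.$$

### 2.2 Theoretical properties

Conditions (C1)–(C5) in the Appendix ask for bounded covariates, identifiability and smoothness. They involve no moments of $\varepsilon$. Condition (C6) bounds the conditional error density $f(\cdot\mid X,Z,U)$ from below at zero. We also use one of the following.

**(S)** $\tau=1/2$, and $\varepsilon$ is symmetric about zero given $(X,Z,U)$.

**(E)** For each $\beta$, $E\{g(X,\beta)-g(X,\beta_0)\mid\varepsilon,Z,U\}$ has the form $Z^T\gamma(U,\beta)$.

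Condition (S) permits heteroscedasticity and any dependence among the covariates. Condition (E) permits every $\tau$ and skewed errors. It holds when $X$ is independent of $(Z,\varepsilon)$ given $U$.

The limit law is described by a local design. Draw $u$ from the density $f_U$ of $U$. Take a Poisson process $\{t_i\}$ on $R$ with intensity $mf_U(u)$, and add the point $t_0=0$. Attach independent marks $(X_i,Z_i,\varepsilon_i)$ from the conditional law $P_u$ of $(X,Z,\varepsilon)$ given $U=u$. Define $s_j$ as above with $t_{ij}=t_i-t_j$, and write $E_m$ for expectation in this design. With $\ell_i=-(f'/f)(\varepsilon_i\mid X_i,Z_i,u)$, set

$$H_m=E_m\Big(s_0\sum_{|t_i|<1}\ell_ig_i'^T\Big),\qquad \Omega_m=E_m\Big(s_0\sum_{|t_j|<2}s_j^T\Big).$$

**Theorem 2.1.** *Assume (C1)–(C5) and either (S) or (E). Let $h=m/n$ with $m>0$ fixed. Then $H_m$ is positive definite and*

$$\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,V_m),\qquad V_m=H_m^{-1}\Omega_mH_m^{-1}.$$

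Condition (C6) is not needed here, so the error density may vanish at the quantile.

Under (C6), write $f_0=f(0\mid X,Z,U)$ and $J=E(f_0ZZ^T\mid U)$, and define

$$G=g'-E(f_0g'Z^T\mid U)J^{-1}Z,\qquad \Delta=\{Z^TJ^{-1}E(ZZ^T\mid U)J^{-1}Z\}^{1/2}.$$

The usual sandwich covariance is

$$V=H^{-1}\Omega H^{-1},\qquad H=E(f_0GG^T),\qquad \Omega=\tau(1-\tau)E(GG^T).$$

When $f_0$ depends on $U$ only, $V$ is the matrix in Theorem 2.3 of [19]. In general it is the density weighted version familiar from [17].

Let $\mu_2=\int t^2K(t)dt$ and $\nu_k=\int t^kK^2(t)dt$. The equivalent kernel of a local linear fit centered at $c$ and evaluated at $0$ is

$$k_c(t)=K(t-c)\{1-c(t-c)/\mu_2\}.$$

The disagreement between two windows that share a point is measured by

$$\kappa=\iint K(c)K(c')\,\|k_c-k_{c'}\|_{L^2}\,dc\,dc' .$$

Different $k_c$ have different supports, so $\kappa>0$. The next theorem is our main result.

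**Theorem 2.2.** *Assume (C1)–(C6), and define the positive definite matrix*

$$\Gamma=\kappa\sqrt{\frac{\tau(1-\tau)}{2\pi}}\ E\big\{f_U(U)^{-1/2}f_0\,\Delta\,GG^T\big\}.$$

*As $m\to\infty$, we have $H_m=H+O(m^{-3/5})$ and $\Omega_m=\Omega-m^{-1/2}\Gamma+O(m^{-3/5})$. Hence*

$$V_m=V-m^{-1/2}H^{-1}\Gamma H^{-1}+O(m^{-3/5}). \tag{4}$$

*In particular, under (S) or (E), the asymptotic covariance of $\hat\beta$ is strictly smaller than $V$ in every direction for all sufficiently large fixed $m$.*

**Remark 1.** The total score of observation $i$ is $\sum_jw_{ij}\hat\psi_{ij}$. This is essentially an average of step functions of $\varepsilon_i$, whose jumps lie at the errors of the local fits. Averaging lowers the second moment by $f_0/2$ times the mean absolute difference of these errors; see (16). That difference has order $m^{-1/2}$, and it would be zero if each observation had a single fitted value.

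### 2.3 The role of the bandwidth

In the partially linear model with constant $f_0$, the matrix $V$ is the efficiency bound under the quantile restriction alone [13]. A first order gain must therefore draw on further structure. The next result shows what happens at $h=m/n$ when that structure is absent. With $f_0'=f'(0\mid X,Z,U)$, put

$$B=E\Big[\frac{G}{f_U(U)}\Big\{\big(\tau-\tfrac12\big)f_0Z^TJ^{-1}Z+\tfrac12\tau(1-\tau)f_0'\Delta^2\Big\}\Big].$$

**Theorem 2.3.** *Under (C1)–(C6),*

$$E_ms_0=-(\nu_0+\nu_2/\mu_2)B/m+o(1/m).$$

*If $B\ne0$, then $\hat\beta$ is inconsistent at $h=m/n$ for every sufficiently large fixed $m$.*

For $q=1$ this is the kernel counterpart of the bias in [1, 6]. It cannot occur under (S) or (E), where $E_ms_0=0$ exactly.

**Remark 2.** The bandwidth $m/n$ serves only to estimate $\beta_0$. The coefficient functions should be refitted afterwards with an ordinary bandwidth.

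## 3. VARIABLE SELECTION PROCEDURE

Suppose that $\beta_0=(\beta_{0I}^T,0^T)^T$, where $\beta_{0I}$ has no zero entry. Following [19], we use the adaptive LASSO of Zou [21]. Let $\tilde\beta=(\tilde\beta_I^T,\tilde\beta_{II}^T)^T$ minimize

$$M_n(\beta)+a_n\sum_{k=1}^p|\beta_k|/\hat\beta_k^2$$

over $\mathcal B$, with $\beta_k$ held at zero if $\hat\beta_k=0$. A subscript $I$ on a matrix denotes its block for $\beta_{0I}$.

**Theorem 3.1.** *Assume the conditions of Theorem 2.1, $a_n\to\infty$ and $a_n/\sqrt n\to0$. Then $P(\tilde\beta_{II}=0)\to1$ and*

$$\sqrt n(\tilde\beta_I-\beta_{0I})\xrightarrow{d}N(0,\ H_{m,I}^{-1}\Omega_{m,I}H_{m,I}^{-1}).$$

*If (C6) also holds, this covariance is strictly smaller than the usual oracle covariance $H_I^{-1}\Omega_IH_I^{-1}$ for all large $m$.*

## 4. COMPARISON WITH THE ORACLE AND WITH LEAST SQUARES

In this section $X$, $(Z,U)$ and $\varepsilon$ are mutually independent, so (E) holds. Put $\Sigma_g=\mathrm{Var}(g')$. Under (C6),

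$$V=\tau(1-\tau)f(0)^{-2}\Sigma_g^{-1}.$$

This is the covariance of an oracle who knows $Z^T\alpha(U)$ up to an additive constant and runs a parametric quantile regression [11, Section 4.4]. If $Eg'=0$, it is also the covariance of the oracle who knows $\alpha$ completely. Profile least squares has covariance $\mathrm{Var}(\varepsilon)\Sigma_g^{-1}$ [14].

**Theorem 4.1.** *Assume (C1)–(C5) and the independence above.*

(i) *If $f(0)>0$, then $V_m=(1-\chi m^{-1/2})V+O(m^{-3/5})$, where*

$$\chi=\frac{\kappa}{\sqrt{2\pi\tau(1-\tau)}}\ E\left[\left\{\frac{Z^TE(ZZ^T\mid U)^{-1}Z}{f_U(U)}\right\}^{1/2}\right]>0$$

*depends neither on the error law nor on $g$.*

(ii) *For each $m>0$ there is a finite $C_m$, not depending on the error law, such that $V_m\le C_m\mathrm{Var}(\varepsilon)\Sigma_g^{-1}$.*

By (i), the estimator beats the oracle for normal, Student, Cauchy and normal mixture errors, once $m$ exceeds a threshold that may depend on the law. By (ii), the gain need not be small. If $f(0)\to0$ while $\mathrm{Var}(\varepsilon)$ stays bounded, then $V$ diverges and $V_m$ remains bounded.

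## 5. CONCLUSION

The overlap of windows in the average check loss smooths the quantile score. Under symmetry or exogeneity, and with a smooth error density that is positive at the quantile, this lowers the asymptotic covariance at bandwidth $m/n$ for all large $m$. Our results let $n\to\infty$ first and $m\to\infty$ afterwards, and we report no simulations. A data-driven choice of $m$ remains open. So does the second order effect of the overlap when $nh\to\infty$ and only the quantile restriction holds.

## APPENDIX

The regularity conditions are as follows.

**(C1)** $K$ is a symmetric Lipschitz density, positive on $(-1,1)$ and zero elsewhere.

**(C2)** $f_U$ is continuous and positive on $[0,1]$, and $\alpha$ is continuously differentiable there. The map $u\mapsto P_u$ is Lipschitz in total variation.

**(C3)** $X$ and $Z$ are bounded, and $E(ZZ^T\mid U=u)$ is positive definite for every $u$.

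**(C4)** $\mathcal B$ is compact and convex, with $\beta_0$ in its interior. The first two $\beta$-derivatives of $g$ are continuous in $\beta$ and uniformly bounded. For $\beta\ne\beta_0$ and $a\ne0$, neither $g(X,\beta)-g(X,\beta_0)$ nor $a^Tg'$ is almost surely of the form $Z^T\gamma(U)$.

**(C5)** The densities $f(\cdot\mid x,z,u)$ are twice continuously differentiable, and are positive on one common open interval. The quantities $f$, $|f'|$, $|f''|$, $\int|f''|$ and $\int f'^2/f$ are uniformly bounded.

**(C6)** $\inf_{x,z,u}f(0\mid x,z,u)>0$.

Throughout, $C$ denotes a positive constant that may change from line to line.

### A.1 Fixed $m$

Here constants may depend on $m$. Let $E^U$ denote expectation given $U_1,\dots,U_n$, and let $N_j=\#\{i:|t_{ij}|<2\}$. The $N_j$ have bounded moments of every order, and $\max_jN_j=O_p(\log n)$.

**Lemma 1.** *Let $F_j$ be a fixed measurable function of $U_j$ and of the marked points $(t_{ij},X_i,Z_i,\varepsilon_i)$ with $|t_{ij}|<3$. Suppose it is bounded by a polynomial in the number of these points. Then $n^{-1}\sum_jF_j$ and $n^{-1}\sum_jE^UF_j$ converge in $L^1$ to $E_mF_0$.*

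*Proof.* Given $U_j=u\in(0,1)$, the marked points converge in total variation to the local design at $u$, by (C2) and the Poisson approximation of the binomial law. Uniform integrability gives $EF_j\to E_mF_0$.

Replacing one observation changes $\sum_jF_j$ by at most a polynomial in the number of points within $6h$ of its old or new position. The Efron–Stein inequality gives $\mathrm{Var}(\sum_jF_j)=O(n)$. This proves the first claim, and Jensen's inequality gives the second. ∎

**Proof of Theorem 2.1.** Put $\delta=\beta-\beta_0$, $d_i=g(X_i,\beta_0)-g(X_i,\beta)$, and

$$D_j(\beta)=L_j(\varepsilon+d)-L_j(\varepsilon),\qquad \mathcal D_n=\sum_jD_j .$$

In each window, $\alpha$ differs from a linear function by $o(h)$, uniformly. The invariance and the Lipschitz property of $L_j$ give

$$\sup_\beta|M_n(\beta)-M_n(\beta_0)-\mathcal D_n(\beta)|=n\,o(h)=o(1). \tag{5}$$

*Step 1: the mean.* Let $B_j=D_j-\sum_iw_{ij}\hat\psi_{ij}d_i$. By convexity, $0\le B_j\le C|\delta|$.

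Given all covariates, the convex function $y\mapsto E\{L_j(\varepsilon+y)-L_j(\varepsilon)\}$ has $i$-th partial derivative $w_{ij}E\hat\psi_{ij}(\varepsilon+y)$. Further derivatives can be placed on the error density. By (C5), the next two are bounded by $Cw_{ij}$, and the Hessian at zero has entries $w_{ij}E(\hat\psi_{ij}\ell_k)$. Thus $E(B_j\mid\text{covariates})\le CN_j|\delta|^2$, and

$$E(B_j\mid\text{covariates})=\tfrac12\delta^TE\Big(s_j\sum_{|t_{kj}|<1}\ell_kg_k'^T\,\Big|\,\text{covariates}\Big)\delta+O(N_j^2|\delta|^3). \tag{6}$$

Suppose for the moment that the marks in the window are i.i.d. from $P_u$. Then $\sum_iw_{ij}\hat\psi_{ij}d_i$ has mean zero given the positions. Under (S), this holds because $\varepsilon\mapsto-\varepsilon$ changes the sign of every $\hat\psi_{ij}$. Under (E), the scores depend only on the positions and the $(Z_i,\varepsilon_i)$. So $d_i$ may be replaced by $-Z_i^T\gamma(u,\beta)$, and the sum vanishes by (3). Differentiating in $\beta$ shows that $s_j$ also has mean zero.

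Replacing each $P_{U_i}$ in window $j$ by $P_{U_j}$ costs $O(N_jh)$ in total variation. Hence

$$E^Us_j=O(N_jh),\qquad E^UD_j=\tfrac12\delta^T\mathcal H_j\delta+O(N_j^2|\delta|^3+N_jh|\delta|). \tag{7}$$

Here $\mathcal H_j$ is the matrix in (6), averaged over i.i.d. marks from $P_{U_j}$. Lemma 1 gives $n^{-1}\sum_j\mathcal H_j\to H_m$. Also $M(\beta):=E_mD_0(\beta)=E_mB_0\ge0$.

*Step 2: positivity.* Let $\mathcal S$ be the event that window 0 of the local design has exactly $2q+1$ points and that their $A_{i0}$ span $R^{2q}$. On $\mathcal S$, take a unit vector $v$ with $\sum_iv_iA_{i0}=0$. By (3),

$$L_0(y)=\vartheta_+(v^Ty)_++\vartheta_-(v^Ty)_-,\qquad \vartheta_\pm\ge\min(\tau,1-\tau)\min_iw_{i0},$$

where the minimum is over the window. Put $\vartheta=\vartheta_++\vartheta_-$.

Since $Z$ contains an intercept, $\sum_iv_i=0$. The common interval in (C5) then shows that the conditional density $p_v$ of $v^T\varepsilon$, which is bounded and continuous, has $p_v(0)>0$. Therefore $E(B_0\mid\text{covariates})>0$ on $\mathcal S\cap\{v^Td\ne0\}$. All other windows contribute nonnegative terms by convexity, so also

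$$a^TH_ma\ge E_m\{1_{\mathcal S}\,\vartheta\,p_v(0)(v^Td)^2\}\qquad\text{when } d_i=a^Tg_i'. \tag{8}$$

Take either choice of $d$, with $\beta\ne\beta_0$ or $a\neq0$. By (C3) and (C4), for a set of $u$ of positive measure, the vector $(Z,tZ,d)$ with $t$ uniform is not concentrated on a proper subspace. The central vector $(Z_0,0,d_0)$ is nonzero. So with positive probability the $2q+1$ vectors $(A_{i0},d_i)$ are linearly independent, in which case $\mathcal S$ occurs and $v^Td\ne0$. Thus $H_m$ is positive definite and $M(\beta)>0$ for $\beta\ne\beta_0$.

*Step 3: the rate.* By Lemma 1 and the Lipschitz property, $n^{-1}\mathcal D_n\to M$ uniformly in probability. Hence $\hat\beta$ is consistent.

Changing mark $i$ changes $\mathcal D_n(\beta)-\mathcal D_n(\beta')$ by at most $CN_i|\beta-\beta'|$. The bounded differences inequality and chaining [16, Corollary 2.2.8] give

$$E^U\sup_{|\delta|\le r}|\mathcal D_n-E^U\mathcal D_n|\le Cr\Big(\sum_iN_i^2\Big)^{1/2}.$$

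With probability tending to one, $\sum_iN_i^2\le Cn$, and (7) gives $E^U\mathcal D_n\ge n|\delta|^2/C-C|\delta|$ near $\beta_0$. Now use (5) and Markov's inequality on the shells $2^k\le\sqrt n|\delta|<2^{k+1}$ in that neighborhood. For large $k$, shell $k$ contains $\hat\beta$ with conditional probability $O(2^{-k})$. So $\hat\beta-\beta_0=O_p(n^{-1/2})$.

*Step 4: the limit.* We have $D_j+\delta^Ts_j=B_j+O(|\delta|^2)$, whose conditional second moment is at most $CN_j|\delta|^3$. Windows with centers $2h$ or more apart are conditionally independent. Hence $\sum_j(D_j+\delta^Ts_j)$ has conditional variance $O_p(n|\delta|^3)$. With (7), for fixed $z$,

$$\mathcal D_n(\beta_0+z/\sqrt n)=-z^Tn^{-1/2}\sum_js_j+\tfrac12z^TH_mz+o_p(1). \tag{9}$$

The increment bound of Step 3 makes (9) uniform on compact sets.

By Lemma 1 and (7), the conditional mean and covariance of $n^{-1/2}\sum_js_j$ tend to $0$ and $\Omega_m$. We now use Theorem 2 of [9]. It states in particular that a standardized sum of $n$ uniformly bounded variables is asymptotically normal if $n^{1/3}D^{2/3}/\sigma\to0$, where $D$ is the maximal degree of a dependency graph and $\sigma^2$ is the variance of the sum.

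Given the $U_i$, we have $D=O_p(\log n)$. In each direction, either $\sigma^2$ has order $n$ or the limit is degenerate. So $n^{-1/2}\sum_js_j\xrightarrow{d}N(0,\Omega_m)$. Finally, (5), (9) and Step 3 give

$$\sqrt n(\hat\beta-\beta_0)=H_m^{-1}n^{-1/2}\sum_js_j+o_p(1).\qquad∎$$

### A.2 Large $m$

Assume (C1)–(C6) and fix $u$. Put $\lambda=mf_U(u)$, and let $\Pi$ be the marked Poisson process. A point is written $x=(t,X,Z,\varepsilon)$, and $dx$ means $dt\,dP_u$. Expectations are conditional on $u$, and all bounds are uniform in $u$.

We write $\tilde O(\lambda^a)$ for a term bounded by $C\lambda^a(\log\lambda)^C$. For a random term, the bound is meant outside an event of probability $O(\lambda^{-k})$ for every $k$. We call such an event negligible. By Hölder's inequality, negligible events do not affect the expectations below.

Write $\psi=\psi_\tau(\varepsilon)$, and let $F$ be the conditional distribution function of $\varepsilon$. For a window centered at $c$, abbreviate $K=K(t-c)$ and $A=(Z^T,(t-c)Z^T)^T$. Then

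$$Q:=\int Kf_0AA^Tdx=\mathrm{diag}(J,\mu_2J),\qquad\int Kf_0GA^Tdx=0. \tag{10}$$

Let $\eta=\lambda^{-1/2}\log^3\lambda$. Call a point *inner* if $-\tau\eta\le F(\varepsilon)-\tau\le(1-\tau)\eta$, and *outer* otherwise. The inner and outer points of $\Pi$ form independent Poisson processes with intensities $\lambda\eta$ and $\lambda(1-\eta)$. In each of them $(t,X,Z,\psi)$ keeps its original law. Outer points satisfy $|\varepsilon|\ge\eta/C$. Define

$$P=\sum_{\text{outer points of }\Pi}KA\psi,\qquad\theta^*=(\lambda Q)^{-1}P.$$

For $\mathsf v=KA$ or $\mathsf v=KG$, define

$$W_{\mathsf v}(\theta)=\int\mathsf v\{\psi_\tau(\varepsilon-A^T\theta)-\psi\}\,(d\Pi-\lambda\,dx).$$

Now add at most two points to $\Pi$. Let $\hat\psi$ be the rank scores of the window in this configuration, and put $\zeta=\sum KG(\hat\psi-\psi)$. Let $\theta(b)$ be the least norm minimizer of

$$\sum K\rho_\tau(\varepsilon-A^T\theta)-b^T\theta. \tag{11}$$

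The next lemma is a Bahadur representation [2] that records what the remainder depends on.

**Lemma 2.** *There is a function $R(\cdot)$, determined by the inner and added points, with $\sup|R|=\tilde O(\lambda^{-3/4})$ surely, such that the following hold outside a negligible event. Uniformly over $b$ in a fixed bounded set,*

$$\theta(b)=(\lambda Q)^{-1}(P+b)+R(P+b)=\theta^*+\tilde O(\lambda^{-3/4}),\qquad \theta^*=\tilde O(\lambda^{-1/2}).$$

*Moreover, $\zeta=W_{KG}(\theta^*)+\tilde O(\lambda^{1/8})=\tilde O(\lambda^{1/4})$.*

*Proof.* Let $\Theta$ be the ball of radius $\lambda^{-1/2}\log^2\lambda$ about zero. For $\theta\in\Theta$ and large $\lambda$, no outer residual changes sign. So on $\Theta$, $W_{\mathsf v}$ involves only inner points. Also, (11) equals $I(\theta)-(P+b)^T\theta$ plus a constant, where $I$ is the loss of the inner and added points.

Take a $\lambda^{-1}$-net of $\Theta$. For each net point $\theta'$, the number of points of $\Pi$ in the window with $|\varepsilon-A^T\theta'|\le C/\lambda$ is Poisson with bounded mean. These numbers are therefore all $\tilde O(1)$. Bernstein's inequality over pairs of net points then gives

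$$|W_{\mathsf v}(\theta)-W_{\mathsf v}(\theta')|=(1+\lambda|\theta-\theta'|)^{1/2}\,\tilde O(1)\quad\text{uniformly on }\Theta^2. \tag{12}$$

The same count shows that at most $\tilde O(1)$ residuals vanish at any $\theta\in\Theta$. Further, $\sum_{\text{inner}}KA\psi=\tilde O(\lambda^{1/4})$.

The compensator in $W_{\mathsf v}(\theta)$ is

$$\lambda\int\mathsf v\{\psi_\tau(\varepsilon-A^T\theta)-\psi\}dx=-\lambda\int\mathsf vf_0A^Tdx\,\theta+O(\lambda|\theta|^2).$$

By (10), every subgradient of $I$ on $\Theta$ is thus $\lambda Q\theta+\tilde O(\lambda^{1/4})$. The exceptional event is determined by the inner points.

Off that event, for $|z|\le2\lambda^{1/2}\log\lambda$, every minimizer of $I(\theta)-z^T\theta$ over $\Theta$ is interior and equals $(\lambda Q)^{-1}z+\tilde O(\lambda^{-3/4})$. Let $R(z)$ be this remainder for the least norm minimizer. Set $R=0$ for larger $z$ and on the exceptional event.

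Bernstein's inequality gives $|P|\le\lambda^{1/2}\log\lambda$ outside a negligible event. By convexity, the minimizers over $\Theta$ with $z=P+b$ are then exactly the global minimizers of (11). This proves the first claim.

For $\mathsf v=KG$, the compensator is $\tilde O(1)$ by (10). Hence $\zeta=W_{KG}(\theta(0))+\tilde O(1)$, and (12) finishes the proof. ∎

**Lemma 3.** *Let $P'$ be the sum of $KA\psi$ over the outer points, each retained independently with probability $1/2$. Uniformly over bounded $b$, the laws of $P'$ and $P'+b$ are within $O(\lambda^{-1/2})$ in total variation.*

*Proof.* Take $c=0$. A summand equals $\psi\,\gamma(t)\otimes Z$, where $\gamma(t)=K(t)(1,t)^T$ is Lipschitz. The curve $\gamma$ starts at the origin and does not lie on a line through it. So the vector $\gamma'(t)\otimes Z$ is not concentrated on a proper subspace.

The sum of $2q$ summands, viewed as a function of their positions, thus has nonzero Jacobian with positive probability. By the area formula, its law $\pi$ has an absolutely continuous component. Translation is continuous in $L^1$, so $\pi_0=\pi\wedge(\pi*\delta_b)$ has mass at least $1/C$ for $|b|\le1/C$. The constant is uniform in $u$, by (C2) and compactness.

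We finish with Mineka's coupling argument [15]. We have $\pi\ge\frac12(\pi_0+\pi_0*\delta_{-b})$. So with probability at least $1/C$, a block of $2q$ summands is a random vector minus $b$ times an independent fair coin. Except with probability $O(e^{-\lambda/C})$, the sum $P'$ contains $N\ge\lambda/C$ such coins. A $\mathrm{Bin}(N,\frac12)$ law and its unit shift are $O(N^{-1/2})$ apart. The triangle inequality extends the bound to bounded $b$. ∎

Now consider window 0 of the local design, which is $\Pi$ with the point $t_0$ added. Let $\hat\psi_x$ be the score that a further point $x$ receives when it is inserted. Put $y_a=A^T\theta(aKA)$, where $K$ and $A$ refer to $x$, and $\theta(\cdot)$ is computed without $x$. On the event of Lemma 2, for almost every $\varepsilon$,

$$\hat\psi_x-\psi=-\int_{\tau-1}^{\tau}\{I(\varepsilon<y_a)-I(\varepsilon<0)\}\,da. \tag{13}$$

To see this, note that the fit with $x$ inserted minimizes (11) for $b=\hat\psi_xKA$. The fitted value at $x$ of any minimizer with $b=aKA$ is nondecreasing in $a$. Complementary slackness then gives $y_a\le\varepsilon$ for $\tau-1\le a<\hat\psi_x$, and $y_a\ge\varepsilon$ for $\hat\psi_x<a\le\tau$. This implies (13).

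Integrating (13) over $\varepsilon$ gives $-\int\{F(y_a)-\tau\}da$. Expand $F$ to second order and use Lemma 2. After integration against $KG\,dx$, the term in $\theta(0)$ cancels by (10). With $b=aKA$, we obtain

$$\begin{aligned}\mathcal I&:=\int KG(\hat\psi_x-\psi)\,dx\\&=-\int KG\int_{\tau-1}^\tau\Big[f_0A^T\{(\lambda Q)^{-1}b+R(P+b)-R(P)\}+\tfrac12f_0'(A^T\theta^*)^2\Big]da\,dx+\tilde O(\lambda^{-5/4}).\end{aligned} \tag{14}$$

By (3), $g'$ may be replaced by $G$ in $s_j$. Write $s_j=l_j+r_j$, where

$$l_j=\sum_iw_{ij}G_i\psi_i,\qquad r_j=\sum_iw_{ij}G_i(\hat\psi_{ij}-\psi_i).$$

Bernstein's inequality and (C1) give $\sum_iK(t_i-c)=\lambda+\tilde O(\lambda^{1/2})$ uniformly in $|c|\le3$. By Lemma 2, the remainder $r$ of a window satisfies

$$r=\zeta/\lambda+\tilde O(\lambda^{-5/4})=W_{KG}(\theta^*)/\lambda+\tilde O(\lambda^{-7/8})=\tilde O(\lambda^{-3/4}). \tag{15}$$

**Lemma 4.** *Let $\varphi$ be a function of the mark with $E\varphi=0$ and $E|\varphi|^2\le C$. Put $\Lambda=\sum_{|t_i|<1}\varphi_i$. Then*

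$$E(r_0\Lambda^T)=E\int KG(\hat\psi_x-\psi)\varphi^Tdx+\tilde O(\lambda^{-3/4}).$$

*Proof.* Since $\|\Lambda\|_2=O(\lambda^{1/2})$, (15) lets us replace $r_0$ by $\zeta/\lambda$. Outside a negligible event, the term of $t_0$ in $\zeta$ vanishes unless that point is inner. It therefore contributes $O(\lambda^{-1}\eta^{1/2}\lambda^{1/2})=\tilde O(\lambda^{-3/4})$.

For the other terms we use the Mecke formula [12, Theorem 4.1],

$$E\sum_{x\in\Pi}\Phi(x,\Pi)=\lambda\int E\,\Phi(x,\Pi+\delta_x)\,dx .$$

It yields the stated integral plus $E(\mathcal I\Lambda^T)$. We bound the latter through (14).

The term $(\lambda Q)^{-1}b$ contributes zero, because $E\Lambda=0$. The mean of a product of three compensated Poisson integrals is $\lambda$ times the integral of the product of their integrands. Hence $E\{\Lambda(A^T\theta^*)^2\}=O(\lambda^{-1})$.

It remains to treat $R(P+b)-R(P)$. Split the outer points by fair coins into two independent halves, so that $P=P_1+P_2$. Let $\Lambda_2$ be the centered sum of $\varphi$ over the second half, and put $\Lambda_1=\Lambda-\Lambda_2$. Both have $L^2$ norm $O(\lambda^{1/2})$. Now $P_2$ is independent of $(\Lambda_1,P_1,R)$, and $P_1$ is independent of $(\Lambda_2,P_2,R)$. For $k=1,2$, Lemma 3 gives

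$$\big|E[\{R(P+b)-R(P)\}\Lambda_k^T]\big|\le E|\Lambda_k|\cdot\tilde O(\lambda^{-3/4})\cdot O(\lambda^{-1/2})=\tilde O(\lambda^{-3/4}).\qquad∎$$

**Proof of Theorem 2.2.** For a point $x$, let $e_c$ denote $A^T\theta^*$ computed in the window centered at $c$. Then $Ee_c=0$, and $y_a=e_0+\tilde O(\lambda^{-3/4})$ in (13).

*The matrix $H_m$.* The Hessian in Step 1 annihilates every vector $(Z_i^T\gamma)_i$. So $g'$ may be replaced by $G$ in both factors of $H_m$. Since $\int\psi\ell f\,d\varepsilon=f_0$ and $\sum_iw_{i0}=1$, the part $l_0$ contributes exactly $E(f_0GG^T)$.

For $r_0$, apply Lemma 4 with $\varphi=G\ell$. By (13),

$$\int(\hat\psi_x-\psi)\ell f\,d\varepsilon=\int_{\tau-1}^\tau\{f(y_a)-f(0)\}da=f_0'e_0+\tilde O(\lambda^{-3/4}).$$

As $Ee_0=0$, the part $r_0$ contributes $\tilde O(\lambda^{-3/4})$.

*The matrix $\Omega_m$.* All sums over $j$ below are over $|t_j|<2$. Put $\omega_i=\sum_jw_{ij}$, which is $1+\tilde O(\lambda^{-1/2})$ uniformly in $|t_i|<1$. By the Mecke formula and stationarity, the roles of the points $0$ and $j$ can be exchanged in an expected sum over $j$. This gives

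$$E\omega_0=E\sum_iw_{i0}=1,\qquad E\sum_iw_{i0}\omega_i=E\omega_0^2=1+\tilde O(\lambda^{-1}).$$

Consequently,

$$E\Big(l_0\sum_jl_j^T\Big)=\tau(1-\tau)E(GG^T)+\tilde O(\lambda^{-1}).$$

The same exchange shows that $E(l_0\sum_jr_j^T)$ is the transpose of

$$T_1:=E\Big(r_0\sum_jl_j^T\Big)=E\Big(r_0\sum_{|t_i|<1}\omega_iG_i^T\psi_i\Big).$$

Given the positions, the terms $(\omega_i-1)G_i\psi_i$ are independent and centered, so their sum has $L^2$ norm $\tilde O(1)$. By (15), replacing $\omega_i$ by 1 costs $\tilde O(\lambda^{-3/4})$.

Now apply Lemma 4 with $\varphi=G\psi$. By (13),

$$\int(\hat\psi_x-\psi)\psi f\,d\varepsilon=-f_0\rho_\tau(e_0)+\tilde O(\lambda^{-3/4}).$$

Since $Ee_0=0$, we have $E\rho_\tau(e_0)=\frac12E|e_0|$. Therefore

$$T_1=-\tfrac12\Xi+\tilde O(\lambda^{-3/4}),\qquad\Xi=\int K(t)f_0GG^TE|e_0|\,dx .$$

For the last term, the Mecke formula adds a second point at the center $c$. Let $W^c$ be $W_{KG}(\theta^*)$ for the window at $c$. By (15),

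$$T_2:=E\Big(r_0\sum_jr_j^T\Big)=\lambda^{-1}\int_{-2}^2E\{W^0(W^c)^T\}\,dc+\tilde O(\lambda^{-5/8}).$$

Condition on the outer points. Outside a negligible event, $W^0$ and $W^c$ are then compensated integrals of fixed functions over the inner process. Their covariance is $\lambda$ times the integral of the product of these functions. Moreover,

$$\int\{\psi_\tau(\varepsilon-e_0)-\psi\}\{\psi_\tau(\varepsilon-e_c)-\psi\}f\,d\varepsilon=\tfrac12f_0\big(|e_0|+|e_c|-|e_0-e_c|\big)+\tilde O(\lambda^{-1}).$$

By $\int K=1$ and stationarity, the terms $|e_0|$ and $|e_c|$ each contribute $\Xi/2$ to $T_2$. They cancel $T_1+T_1^T$, and we are left with

$$E\Big(s_0\sum_js_j^T\Big)=\tau(1-\tau)E(GG^T)-\tfrac12\iint K(t)K(t-c)f_0GG^TE|e_0-e_c|\,dx\,dc+\tilde O(\lambda^{-5/8}). \tag{16}$$

By (10), at the point $x$,

$$e_0-e_c=\lambda^{-1}Z^TJ^{-1}\sum_{i\ \text{outer}}Z_i\psi_i\,(k_{-t}-k_{c-t})(t_i-t).$$

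Given the number of outer points in $[-3,3]$, this is a sum of i.i.d. centered terms bounded by $C/\lambda$. For independent centered $\xi_i$, the $L^1$ Berry–Esseen theorem [5] bounds the Wasserstein distance from $\sum\xi_i$ to the normal law of equal variance by $C\sum E|\xi_i|^3/\sum E\xi_i^2$. Here that ratio is $O(1/\lambda)$. Averaging over the number of points gives

$$E|e_0-e_c|=\Big\{\frac{2\tau(1-\tau)}{\pi\lambda}\Big\}^{1/2}\Delta\,\|k_{-t}-k_{c-t}\|_{L^2}+\tilde O(\lambda^{-1}).$$

Insert this in (16), put $\lambda=mf_U(u)$, and average over $u$. Since $5/8>3/5$, the expansions of $H_m$ and $\Omega_m$ follow. The matrices $H$ and $\Gamma$ are positive definite by (C4) and (C6). This gives (4). ∎

**Proof of Theorem 2.3.** We have $El_0=0$. By (15) and the Mecke formula, $Er_0=E\mathcal I+\tilde O(\lambda^{-5/4})$. Lemma 3 gives $E\{R(P+b)-R(P)\}=\tilde O(\lambda^{-5/4})$. For the remaining terms of (14), we use $\int_{\tau-1}^\tau a\,da=\tau-\frac12$ and

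$$A^TQ^{-1}A=\Big(1+\frac{t^2}{\mu_2}\Big)Z^TJ^{-1}Z,\qquad E(A^T\theta^*)^2=\frac{(1-\eta)\tau(1-\tau)}{\lambda}\Big(\nu_0+\frac{t^2\nu_2}{\mu_2^2}\Big)\Delta^2 .$$

The first is integrated against $K^2$ and the second against $K$. Both integrals over $t$ produce the factor $\nu_0+\nu_2/\mu_2$. Averaging over $u$ gives the expansion of $E_ms_0$.

Neither (5) nor the uniform convergence $n^{-1}\mathcal D_n\to M$ uses (S) or (E). By (6), $M$ has gradient $-E_ms_0$ at $\beta_0$. If $B\ne0$ and $m$ is large, $\beta_0$ therefore does not minimize the continuous function $M$, and $\hat\beta$ is inconsistent. ∎

### A.3 Remaining proofs

**Proof of Theorem 3.1.** The penalty at $\beta$ minus the penalty at $\beta_0$ is at least $-o_p(\sqrt n)|\delta|$, uniformly in $\beta$. So Step 3 gives $\tilde\beta-\beta_0=O_p(n^{-1/2})$.

Setting $\beta_{II}$ to zero changes $M_n$ by at most $Cn|\beta_{II}|$. For the zero coefficients, $a_n/(n\hat\beta_k^2)\to\infty$ in probability, so the penalty falls by more than this. Hence $P(\tilde\beta_{II}=0)\to1$.

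On the subspace $\beta_{II}=0$, the penalty is constant up to $o_p(1)$ on neighborhoods of order $n^{-1/2}$. The limit law follows from (9). The last claim follows by taking blocks in Theorem 2.2. ∎

**Proof of Theorem 4.1.** Under independence, $G=g'-Eg'$ and $f_0\Delta=\{Z^TE(ZZ^T\mid U)^{-1}Z\}^{1/2}$. Part (i) follows from (4).

For (ii), $\Omega_m$ is bounded independently of the error law, because $|s_j|\le C$. Since $|v|=1$ and $\sum_iv_i=0$, (8) gives

$$H_m\ge\Sigma_g\,E_m\{1_{\mathcal S}\vartheta p_v(0)\}.$$

Label the noncentral points in random order. Dominated convergence and Fatou's lemma bound the last expectation from below by $E\Phi(\varepsilon_0,\dots,\varepsilon_{2q})$, where

$$\Phi(e)=\liminf_{\epsilon\downarrow0}(2\epsilon)^{-1}E_m\{1_{\mathcal S}\,\vartheta\,I(|v^Te|\le\epsilon)\}.$$

The function $\Phi$ does not involve the error law. It is invariant under adding a constant to all coordinates, and is homogeneous of degree $-1$. We claim that it is bounded away from zero on centered unit vectors.

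Fix such a vector $e$. Choose three indices on which it is not constant, and group the other $2q-2$ indices in pairs. Give these $q$ groups $q$ linearly independent values of $Z$, taken from the support of one $P_u$. Give the two members of each pair distinct positions. On the triple, take the positions to be a nonconstant affine function of $e$. All this can be done inside $(-1,1)$ with $t_0=0$.

This design lies in $\mathcal S$, and each of its neighborhoods has positive probability by (C2). For these values of $Z$, the vector $v$ is supported on the triple, and $v^Te$ is a nonvanishing smooth multiple of the $3\times3$ determinant $\det(1,t,e)$. That determinant is zero at the chosen positions. Its derivative is nonzero in at least two of the three positions, and hence in some $t_k$ with $k\ne0$.

Now apply the implicit function theorem. For all nearby $e$, and all nearby values of the other design variables, the set $\{t_k:|v^Te|\le\epsilon\}$ contains an interval of length $\epsilon/C$ near the chosen $t_k$ when $\epsilon$ is small. The factor $\vartheta$ is bounded below there. So $\Phi$ is bounded away from zero near $e$, and compactness proves the claim.

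By Jensen's inequality,

$$E\Phi\ge C^{-1}E\Big\{\sum_i(\varepsilon_i-\bar\varepsilon)^2\Big\}^{-1/2}\ge C^{-1}\{2q\,\mathrm{Var}(\varepsilon)\}^{-1/2}.$$

Thus $\|H_m^{-1}\|^2\le C\,\mathrm{Var}(\varepsilon)$, which proves (ii). ∎
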